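\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hol}{\operatorname{hol}}
\newcommand{\cut}[1]{\lVert #1\rVert_{\infty\to1}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}

\begin{document}

\title{Sparse tensor block models with any fixed core and any shape:\\
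polynomial-time clustering and matching bounds\\ for polynomial estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiway count data often have modes of very different sizes, and a mode may have more indices than there are observations. This paper gives a finite formula for a critical density $\rho^*$ of each mode of a tensor block model of order $d$. The formula covers every fixed core tensor, and dimensions that diverge at arbitrary relative rates. When the density satisfies $\rho\gg\rho^*$, a polynomial-time algorithm is weakly consistent for all independent entries with variance $O(\rho)$. When $\rho\ll\rho^*$, for independent labels and Poisson or Bernoulli entries with a positive core, polynomials whose monomials have bounded treewidth cannot consistently predict whether two indices share a cluster, whatever their degree. All polynomials of degree $D$ fail in the same way when $\rho\ll D^{-2d}\rho^*$. The algorithm aggregates with weights computed from the data, which lets it draw signal from modes that are too sparse to be clustered. The critical density can therefore be polynomially smaller than the thresholds of flattening and plain aggregation, and infinitely many critical exponents occur for the single shape $n\times n\times n^2$.
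\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Records of who did what, where and when form a count tensor $\cY$ of size $n_1\times\dots\times n_d$. In a tensor block model, every index has a hidden label, and the mean of an entry is a density $\rho$ times the value of a core tensor $\cS$ at the labels of its indices. The task is to recover the labels of a given mode $k$. Write $N=n_1\cdots n_d$, and call $M=\rho N$ the \emph{mass}. For count data, the mass is of the order of the number of observations.

V\"alimaa and Leskel\"a \cite{VL} analyzed two ways of clustering such data in polynomial time. The first flattens the tensor and works with its Gram matrix, with the diagonal removed. The second begins by aggregating, that is, by summing out all modes outside a set $B\ni k$. Apart from a logarithmic factor in the first term and an upper bound on the density, their consistency condition for a fixed core reads
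\begin{equation}\label{eq:VL}
 M\ \gg\ n_k\vee\sqrt{n_B},\qquad n_B=\prod_{j\in B}n_j,
\end{equation}
provided that the aggregated core still separates the clusters. A smaller set $B$ needs fewer observations but may lose the signal.

For some models, \eqref{eq:VL} matches computational lower bounds up to logarithmic factors \cite{Kun,LZZ}. This leaves the general question. Given a core and a shape, at what density does efficient clustering become possible, and is there a better way to trade signal for noise than to choose $B$?

\subsection{Main contributions}

We define a critical mass $M_k^*$ by a finite formula \eqref{eq:critical}, and put $\rho_k^*=M_k^*/N$. The core and the limiting cluster proportions are fixed but arbitrary. The dimensions may diverge at any relative rates, and modes may share their labels, as in hypergraphs and multilayer networks.

First, we give a polynomial-time algorithm that is weakly consistent when $\rho\gg\rho_k^*$ (Theorem~\ref{thm:upper}). It requires only independent entries with variance $O(\rho)$. Its new ingredient is \emph{filtered aggregation}. A mode with $n_j\gg M$ cannot be clustered, because most of its indices are never observed. However, the few indices that appear twice, or together with a repeated index of another mode, have a biased label distribution. Aggregating over these indices can preserve a signal that plain aggregation cancels.

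Second, we prove a matching lower bound for polynomial estimators (Theorem~\ref{thm:lower}). It holds for independent labels, and for entries that are Gaussian, or Poisson or Bernoulli with a positive core. Polynomials of degree $D$ fail when $\rho\ll D^{-2d}\rho_k^*$. Polynomials of bounded treewidth fail as soon as $\rho\ll\rho_k^*$, with no restriction on the degree. For that class there is no logarithmic gap between the two theorems.

Third, we show that filtering changes the answer by polynomial factors (Section~\ref{sec:examples}). For networks with $n$ nodes, two communities and $n^2$ layers, the critical mass can be $n^{2-1/(s+1)}$ for any integer $s\ge0$. When $s\ge1$, condition \eqref{eq:VL} requires $M\gg n^2$ in these models, and so does any method that first clusters the layers.

\subsection{Related work}

Flattening has been analyzed for bipartite block models \cite{FPV,FP}, hypergraphs \cite{KSX}, multilayer networks \cite{LL} and sub-Gaussian tensor block models \cite{HLWZ}. The closest work is \cite{VL}, from which we take the combination of aggregation with a hollow Gram matrix. Zhou and Zhu \cite{ZZ} proved sharp norm bounds for sparse tensors and applied them to least-squares clustering.

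Kunisky \cite{Kun} bounded the power of low-degree tests in block models with equal dimensions, in terms of the lowest order of an informative aggregate. Lei, Zhang and Zhu \cite{LZZ} proved a testing lower bound for a multilayer model whose layers have equal density. Detecting some structure can be much easier than recovering the clusters of a given mode, so we work with estimation, following Schramm and Wein \cite{SchW} and Sohn and Wein \cite{SoW}. Fu and Sohn \cite{FS} developed that approach for planted dense subhypergraphs and tensor PCA.

The idea that one recovered feature makes the next one easier is known from leap complexity \cite{ABM} and from the spiked matrix-tensor model with proportional dimensions \cite{TMZK}. The outer loop of our algorithm follows this idea. Section~\ref{sec:examples} shows that it does not suffice for general shapes.

\subsection{Organization}

Section~\ref{sec:model} defines the model and the critical density. Section~\ref{sec:main} states the algorithm and the theorems. Section~\ref{sec:examples} evaluates the critical density in examples, and Section~\ref{sec:discussion} discusses scope and methods. Section~\ref{sec:proofs} proves the theorems, using two lemmas proved in Appendices~\ref{app:basis} and~\ref{app:count}.

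\section{Tensor block model}\label{sec:model}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and use $\vee$ and $\wedge$ for maximum and minimum. The relation $a\ll b$ means $a/b\to0$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\fro{\cdot}$, and $\cut{A}$ is the maximum of $x^\top Ay$ over vectors with entries in $[-1,1]$. The matrix $\hol(A)$ is $A$ with its diagonal set to zero, and $\odot$ is the entrywise product. Multisets are written as multi-indices $\alpha$, with the usual meanings of $|\alpha|$, $\alpha!$, $x^\alpha$ and $\partial^\alpha$.

\subsection{Statistical model}\label{sec:stat}

Let $d\ge2$. Mode $k$ has $n_k$ indices, with labels $z_k\in[r_k]^{n_k}$. The modes are grouped into \emph{populations}, and modes in the same population have the same indices and the same labels. A hypergraph has one population, a multilayer network has two, and a tensor with unrelated modes has $d$. A \emph{node} is an index of a population.

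A position $e=(i_1,\dots,i_d)$ is \emph{proper} if its $d$ nodes are distinct. We put $\cY_e=0$ at other positions. Given the labels, the entries at proper positions are independent, with
\begin{equation}\label{eq:model}
 \E\cY_e=\cX_e=\rho\,\cS\big(z_1(i_1),\dots,z_d(i_d)\big),\qquad \Var\cY_e\le\kappa\rho .
\end{equation}
The core $\cS\in[-1,1]^{r_1\times\dots\times r_d}$ and the constant $\kappa$ are fixed. The variance condition holds for Poisson and Bernoulli entries, and for the sub-Poisson entries of \cite{VL}. We consider sequences of models in which $\min_k n_k\to\infty$ and the label proportions of each mode $k$ converge to a probability vector $\pi_k$ with positive entries. We put $R=r_1+\dots+r_d$.

An estimate of a partition of the nodes is \emph{weakly consistent} if, after the best renaming of its parts, the fraction of misplaced nodes tends to zero in probability.

\subsection{Filters}

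A \emph{state} $P$ assigns to each population a partition of its label set. We write $P_k$ for the partition that belongs to mode $k$, and call its parts \emph{classes}. A state describes partial knowledge: the class of each node is known, but its label within the class is not.

For $B\subset[d]$ and functions $f_j\colon[r_j]\to\R$, $j\notin B$, define the weighted aggregate of the core by
\[
 \cS_B[f](a_B)=\sum_{a_j:\,j\notin B}\cS(a_1,\dots,a_d)\prod_{j\notin B}\pi_j(a_j)f_j(a_j).
\]

Fix a state $P$ and a number $\mu>0$, called the \emph{budget}. A \emph{filter} is a finite construction by the following two rules. It belongs to a population, and has a \emph{profile} $f$, a \emph{yield} $q\in(0,1]$ and a \emph{size}.
\begin{itemize}
\item[(F1)] Every union $U$ of classes, possibly empty, is a filter with profile $\I_U$, yield $1$ and size $0$.
\item[(F2)] Choose a mode $k$, and for every mode $j\in[d]$ a filter of its population, with profile $f_j$ and yield $q_j$. These give a filter of the population of mode $k$, with profile and yield
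\[
 f_k\cdot\cS_{\{k\}}[f]\qquad\text{and}\qquad q_k\Big(1\wedge\frac{\mu}{n_k}\prod_{j\ne k}q_j\Big).
\]
Its size is one plus the sum of the $d$ sizes. The rule is allowed only if the new yield is at least $n_k^{-1/2}$ and the new size is at most $d^R$.
\end{itemize}
The number of filters is bounded in terms of $d$ and $R$.

For count data of mass $\mu$, one may think of a filter as selecting a fraction of order $q$ of the nodes, with label distribution proportional to $\pi f$. Rule (F2) keeps those selected nodes of mode $k$ that occur in a further observation whose other nodes are all selected.

\subsection{Critical density}

A \emph{probe} consists of a set $B\subset[d]$, a \emph{target} mode $k\in B$, and a filter for each mode $j\notin B$. It is \emph{affordable} if
\begin{equation}\label{eq:afford}
 \mu\prod_{j\notin B}q_j\ \ge\ n_k\vee\sqrt{n_B}.
\end{equation}
This is condition \eqref{eq:VL} for the mass that survives the filters. The probe \emph{distinguishes} two labels of mode $k$ if the corresponding slices of $\cS_B[f]$ differ. It \emph{splits} $P$ if it distinguishes two labels in one class of $P_k$. For $r_k\ge2$, define
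\begin{equation}\label{eq:critical}
\begin{aligned}
 M(P)&=\min\{\mu:\ \text{some affordable probe splits }P\},\\
 M_k^*&=\max\{M(P):\ P_k\text{ has a class with at least two labels}\},
\end{aligned}
\end{equation}
and $\rho_k^*=M_k^*/N$, with $\min\emptyset=\infty$. Yields are continuous and nondecreasing in $\mu$. Hence an affordable splitting probe exists exactly when $\mu\ge M(P)$.

A state in which the labels of all other populations are known shows that $M_k^*\ge n_k$. Constant filters show that $M_k^*\le n_k\vee\sqrt{n_B}$ whenever the plain aggregate on $B$ has distinct mode-$k$ slices.

The budget also determines a state $P^\mu$. Start with one class per population. In each round, keep two labels together if they are in the same class and no affordable probe of the current state distinguishes them. The state stops changing within $R$ rounds, and $P^\mu$ is the result. By construction,
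\begin{equation}\label{eq:stuck}
 \mu<M(P^\mu).
\end{equation}
In particular, all classes of $P^\mu_k$ are singletons when $\mu\ge M_k^*$.

\section{Main results}\label{sec:main}

\subsection{Algorithm}

The algorithm imitates the construction of $P^\mu$. It can list the affordable probes without knowing the core, because yields do not depend on $\cS$.

To make its steps independent, we give every node an independent uniform color in $\mathbb Z/J\mathbb Z$. The positions then fall into $J$ \emph{folds}, according to the sum of the colors of their nodes. For $B\ne[d]$, a fold $F$ and weight vectors $\omega_j\in\R^{n_j}$, put
\begin{equation}\label{eq:Z}
 \cZ_B[\omega](i_B)=\frac J\rho\sum_{i_j:\,j\notin B}\cY_{i_1\dots i_d}\,\I\{(i_1,\dots,i_d)\in F\}\prod_{j\notin B}\frac{\omega_j(i_j)}{n_j}.
\end{equation}
Every evaluation of \eqref{eq:Z} uses a new fold. The constant $J=J(d,R)$ is chosen large enough for this. Let $\cK$ denote the set of positive semidefinite matrices with diagonal entries at most one.

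\begin{algo}[Filtered aggregation]\label{alg}
The input is $\cY$, the density $\rho$, the cluster counts, a budget $\mu$ and a tolerance $\eta$. Start with one estimated class per population. If $\mu<\sqrt N$, repeat the following round $R$ times.
\begin{enumerate}
\item List the affordable probes, with estimated classes in place of classes. Turn the filters of each probe into weight vectors. Rule (F1) gives the indicator of a union of estimated classes, and rule (F2) gives $\omega_k\odot\cZ_{\{k\}}[\omega]$.
\item For each probe, flatten $\cZ_B[\omega]$ along its target $k$ into a matrix $Z\in\R^{n_k\times m}$, where $m=n_B/n_k$. Let $\hat G$ be the Frobenius projection of $\hol(ZZ^\top)/m$ onto $\cK$.
\item For each population, with $n$ nodes, add the matrices $\hat G$ of all probes that target it to the matrix $\I\{i\text{ and }i'\text{ are in the same estimated class}\}$. Compare the rows of the sum in the norm $\|\cdot\|/\sqrt n$. Call a row heavy if at least $\eta n$ rows lie within distance $\eta$ of it. Choose a maximal set of heavy rows at mutual distances greater than $4\eta$. Form the new estimated classes by assigning every node to the nearest chosen row.
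\end{enumerate}
If $\mu\ge\sqrt N$, run one round instead, using only the affordable probes with $B=[d]$, and $\cZ_{[d]}=\cY/\rho$. If a population ever gets no class, or more classes than it has labels, stop with an arbitrary output. Otherwise return the estimated classes.
\end{algo}

Each projection is a semidefinite program, and Frobenius accuracy $1$ suffices. For fixed $d$ and $R$, the running time is therefore polynomial in $N$.

\subsection{Consistency}

\begin{theorem}[Weak consistency]\label{thm:upper}
Consider the model of Section~\ref{sec:stat}. There is a constant $\eta_0>0$, depending only on the fixed model parameters, with the following property. For fixed $\eta\in(0,\eta_0]$ and budgets $\mu\ll M$, Algorithm~\ref{alg} estimates the $P^\mu$-classes of the nodes of every population weakly consistently.

In particular, if $\rho\gg\rho_k^*$, then any budget with $M_k^*\le\mu\ll M$ gives a weakly consistent estimate of $z_k$ in polynomial time.
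\end{theorem}

\subsection{Lower bound}

A monomial in the entries of $\cY$ defines a graph on the nodes that it involves. Two nodes are adjacent if they occur together in one of its entries. A polynomial has \emph{width at most $w$} if the graph of each of its monomials has a tree decomposition with bags of size at most $w$, that is, treewidth below $w$. A polynomial of degree $D$ has width at most $dD$. Centered counts of self-avoiding paths, cycles and hypertrees have bounded width at every degree.

We ask polynomials to predict
\[
 \chi=\I\{z_k(1)=z_k(2)\}.
\]
For independent labels, a weakly consistent estimator applied after a random permutation of the nodes predicts $\chi$ with vanishing mean squared error. Knowing only the classes of a state $P$ leaves the error
\[
 v_k(P)=\E\Var(\chi\mid\text{the $P$-classes of all nodes}).
\]
This number depends only on $P_k$ and $\pi_k$. It is positive unless all classes of $P_k$ are singletons.

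\begin{theorem}[Lower bound]\label{thm:lower}
Let the labels of the nodes be independent, with laws $\pi_j$. Given the labels, let the entries at proper positions be independent with means $\cX_e$, and assume one of the following:
\begin{itemize}
\item[(a)] the entries are Poisson and $\min\cS>0$;
\item[(b)] the entries are Bernoulli, $\min\cS>0$ and $\rho\le1/2$;
\item[(c)] the entries are Gaussian with variance $\rho$.
\end{itemize}
There is a constant $C=C(\cS,\pi)$ such that, for all dimensions, every state $P$ and every polynomial $p$ of width at most $w$,
\[
 \E\big(p(\cY)-\chi\big)^2\ \ge\ v_k(P)-Cw^{2d}\frac{M}{M(P)}.
\]
The degree of $p$ is unrestricted, and its coefficients may depend on the $P$-classes of all nodes.
\end{theorem}

Taking a state that attains the maximum in \eqref{eq:critical} gives the threshold statement.

\begin{corollary}\label{cor:threshold}
Under the assumptions of Theorem~\ref{thm:lower}, let $r_k\ge2$ and $\min_jn_j\to\infty$. If $\rho\gg\rho_k^*$, then $z_k$ can be estimated weakly consistently in polynomial time. The mean squared error for $\chi$ stays bounded away from zero for all polynomials of bounded width if $\rho\ll\rho_k^*$, and for all polynomials of degree $D$ if $\rho\ll D^{-2d}\rho_k^*$.
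\end{corollary}

The theorems also match for partial recovery. Suppose that $M/M(P)$ tends to zero or infinity for each state $P$. Choose $\mu\ll M$ that exceeds every $M(P)$ with $M(P)\ll M$. Then $M\ll M(P^\mu)$ by \eqref{eq:stuck}. The algorithm finds the $P^\mu$-classes, and polynomials of bounded width cannot asymptotically improve on the error $v_k(P^\mu)$ that these classes leave.

\section{Examples}\label{sec:examples}

If all dimensions equal $n$, then an affordable probe has $\mu\ge n$ and all yields equal one. A finite critical mass is then $n^{l/2}$ for an integer $2\le l\le d$. Unequal dimensions allow many more exponents.

\subsection{Multilayer networks}

Consider the shape $n\times n\times t$. The first two modes form one population, with two equally likely labels $\pm1$. A layer with label $c$ has density $b(c)$ and assortativity $\theta(c)$, so that
\[
 \cS(x,y,c)=b(c)+\theta(c)xy,\qquad\theta\not\equiv0.
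\]
Let $s$ be the least integer $j\ge0$ with $\sum_c\pi_3(c)\theta(c)b(c)^j\ne0$, and let $s=\infty$ if there is none.

\begin{proposition}\label{prop:multi}
If $s=\infty$, then $M_1^*=n\sqrt t$. Otherwise
\[
 M_1^*=n\sqrt t\ \wedge\ \mu_s,\qquad \mu_s=n\vee(nt^s)^{1/(s+1)}.
\]
\end{proposition}

\begin{proof}
Consider states in which $P_1$ has one class. By induction, all filters of the first population have constant profiles. Hence every layer filter has profile proportional to $\I_Ub^j$ and yield at most $(1\wedge\mu/t)^j$, for some $U$ and $j$. A probe with target $1$ or $2$ can split the state only if $B\supset\{1,2\}$. With $B=[3]$ it does split, and it is affordable exactly when $\mu\ge n\sqrt t$. With $B=\{1,2\}$, splitting requires $\sum_{c\in U}\pi_3(c)\theta(c)b(c)^j\neq0$.

Let $s<\infty$. Polynomial interpolation gives $s<r_3$. The number $\mu_s$ solves $\mu(1\wedge\mu/t)^s=n$. If $\mu_s\le n\sqrt t$, then $s$ uses of (F2) at budget $\mu_s$ give the profile $b^s$ with yield $n/\mu_s\ge t^{-1/2}$. This filter is allowed in every state, and it gives an affordable splitting probe with $B=\{1,2\}$. This proves the upper bound. For $t\le n$, the lower bound is $M_1^*\ge n$. For $t>n$, take the state with one class per population. A probe with target $3$ needs $\mu\ge t\ge\mu_s$. A splitting probe with $B=\{1,2\}$ needs $j\ge s$, and hence $\mu\ge\mu_s$.

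Let $s=\infty$. Then $\theta$ averages to zero on each level set of $b$. If $P_3$ consists of these level sets, only probes with $B=[3]$ can split the state.
\end{proof}

The model of \cite{LZZ} has $s=\infty$. Every finite $s$ occurs for a positive core. Take $s+1$ distinct values of $b$ in $(0,1)$, and let $\theta$ be a small multiple of the orthogonal polynomial of degree $s$ in $b$. For $t=n^2$ we obtain
\[
 M_1^*=n^{2-1/(s+1)}.
\]
At this mass almost all layers are empty, so the layers cannot be clustered. For $s\ge1$, their plain aggregate has a constant core, and \eqref{eq:VL} requires $M\gg n^2$.

\subsection{Nested filters}

A mode can help even if it has no interaction with the target. Take four populations with uniform labels $x_j=\pm1$, the shape $n\times n\times t\times t$ with $n\le t\le n^4$, and
\[
 \cS=\tfrac12+\tfrac18(x_4+x_3x_4+x_1x_2x_3).
\]
Then $M_1^*=(nt^2)^{1/3}$. At this budget, one use of (F2) gives a filter of mode $4$ that is correlated with $x_4$ and has yield $\mu/t$. Feeding it into (F2) gives a filter of mode $3$ that is correlated with $x_3$ and has yield $(\mu/t)^2=n/\mu\ge t^{-1/2}$. With this filter, the probe with $B=\{1,2\}$ is affordable and distinguishes the labels of mode $1$.

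Conversely, take one class per population and $\mu<(nt^2)^{1/3}$, so that $\mu<t\wedge n\sqrt t$. Only modes $1$ and $2$ can be targets, and their filters have constant profiles. An affordable splitting probe must therefore have $B=\{1,2\}$ and a nonconstant filter of mode $3$. Such a filter contains a nonconstant filter of mode $4$, so its yield is at most $(\mu/t)^2$. This contradicts \eqref{eq:afford}.

\section{Discussion}\label{sec:discussion}

\subsection{Clustering}

For a fixed core, Theorem~\ref{thm:upper} gives consistency under \eqref{eq:VL} without the logarithmic factor, the upper bound on the density, or the integrality and tail assumptions of \cite{VL}. On the other hand, \cite{VL} allows varying cores and growing cluster counts, which we do not treat. Our constants, especially $J$, are very large, and Algorithm~\ref{alg} is not meant as a practical procedure.

Theorem~\ref{thm:lower} is unconditional, but it concerns a restricted class of estimators. It is evidence of hardness, not a lower bound for all polynomial-time algorithms. For instance, all labelings of a mode of logarithmic size can be tried in polynomial time, and a parity core with zeros can be handled by Gaussian elimination. Algorithm~\ref{alg} is not itself a polynomial of bounded width, and we do not prove that such polynomials succeed above $\rho_k^*$. The exponent $2d$ has not been optimized. For planted XOR, the tradeoff between running time and density is studied in \cite{WEM,SH}.

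Width is a natural measure because color coding finds subgraphs of logarithmic size and bounded treewidth in polynomial time \cite{AYZ}. Estimators based on such subgraph counts appear in \cite{HS,KM}.

\subsection{Norm bounds and dual certificates}

We replace the trimmed spectral norm bound of \cite{VL} by a bound in the $\infty\to1$ norm. Combining this norm with Grothendieck's inequality is an idea of Gu\'edon and Vershynin \cite{GV}.

The lower bound constructs a dual certificate in the sense of Sohn and Wein \cite{SoW}. Coefficients indexed by histories also appear in \cite{FJSW}. Our expansion resembles the Kirkwood--Salzburg iteration of statistical mechanics. It averages over each label at most once, so its coefficients grow only exponentially with the degree. This is what removes the degree restriction. The link between the two theorems is Lemma~\ref{lem:basis}, which turns the failure of all probes into inequalities for the coefficients of the core.

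\section{Proofs}\label{sec:proofs}

\subsection{Deterministic analysis}

Given a state, call a function of the label \emph{known} if it is constant on classes. Call it \emph{hidden} if it is orthogonal in $L^2(\pi_k)$ to all known functions. For functions $\phi_1,\dots,\phi_d$, write $\hat\cS(\phi)$ for the inner product of $\cS$ and $\phi_1\otimes\dots\otimes\phi_d$ in $L^2(\pi_1\otimes\dots\otimes\pi_d)$.

\begin{lemma}\label{lem:basis}
Let $\mu<M(P)$. For each population there is an orthonormal basis of $L^2(\pi_k)$ that consists of known and hidden functions. Each basis function $\phi$ has a level $\lambda(\phi)\in[n_k^{-1/2},1]$, which equals $1$ if $\phi$ is known, and the following hold.
\begin{itemize}
\item[(i)] If $\phi_1,\dots,\phi_d$ are basis functions, $\phi_k$ is hidden and $\hat\cS(\phi)\ne0$, then
\[
 \frac\mu N\ \le\ \lambda(\phi_k)\prod_{j\ne k}\frac1{n_j\lambda(\phi_j)}.
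\]
\item[(ii)] Let $\phi,\psi_1,\dots,\psi_l$ be basis functions of one population, with $\phi$ hidden. If $\phi\psi_1\cdots\psi_l$ has nonzero mean on some class, then $l\ge1$ and $\lambda(\psi_1)\cdots\lambda(\psi_l)\le\lambda(\phi)$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:basis}.
\end{proof}

Call the two nodes in the definition of $\chi$ the \emph{roots}. Two multisets of positions have the same \emph{pattern} if they differ by a permutation of the nodes that preserves populations and fixes the roots.

\begin{lemma}\label{lem:count}
Multisets of $l\ge1$ positions with width at most $w$ have at most $(2^{5d+1}w^{2d})^l$ patterns.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\subsection{Random matrices with bounded variance}

\begin{lemma}\label{lem:gram}
Let $Z\in\R^{n\times m}$ have independent entries with variances at most $\sigma^2$, and suppose that $X=\E Z$ has entries in $[-2,2]$. Then
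\[
 \frac{\E\cut{\hol(ZZ^\top)-XX^\top}}{n^2m}\ \le\ \frac4n+\frac{4\sigma}{\sqrt m}+\frac{4\sigma^2}m+\frac{16\sigma^2}{\sqrt{nm}}.
\]
\end{lemma}

\begin{proof}
Put $W=Z-X$, with rows $W_i$. The $\infty\to1$ norm is at most the sum of the absolute values of the entries. Hence the diagonal of $XX^\top$ contributes at most $4nm$, and the terms $\hol(XW^\top)$ and $\hol(WX^\top)$ together contribute at most $4n^2\sigma\sqrt m$ in expectation. It remains to bound $\hol(WW^\top)$.

Fix $I\subset[n]$ and put $\zeta=\sum_{i\in I}\epsilon_iW_i$, with independent uniform signs $\epsilon_i$. Then $\E\|\zeta\|\le\sigma\sqrt{nm}$. For a bounded set $T\subset\R^m$, symmetrization and contraction \cite[Section 11.3]{BLM} give
\begin{align*}
 \E\sup_{v\in T}\sum_{i\in I}|\langle W_i,v\rangle|
 &\le n\sigma\sup_{v\in T}\|v\|+2\,\E\sup_{v\in T}\sum_{i\in I}\epsilon_i|\langle W_i,v\rangle|\\
 &\le n\sigma\sup_{v\in T}\|v\|+2\,\E\sup_{v\in T}\langle\zeta,v\rangle.
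\end{align*}
Let $W_I$ be $W$ with the rows outside $I$ set to zero. Applying the inequality to $I^c$ and the unit ball gives
\[
 \E\max_{y\in[-1,1]^n}\|W_{I^c}^\top y\|\le\sigma(n+2\sqrt{nm}).
\]
Now apply it to $I$, conditionally on $W_{I^c}$, with $T=W_{I^c}^\top[-1,1]^n$. Here $\sup_T\langle\zeta,v\rangle=\sum_{i\notin I}|\langle W_i,\zeta\rangle|$, which has mean at most $n\sigma\E\|\zeta\|$. Therefore
\[
 \E\cut{W_IW_{I^c}^\top}\le n\sigma^2(n+4\sqrt{nm}).
\]
Finally, $\hol(WW^\top)$ is four times the average of $W_IW_{I^c}^\top$ over all $I\subset[n]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

There are boundedly many states and constructions. By passing to subsequences, we may assume that the affordable probes of each state do not change along the sequence.

Let $V_{a,h}$ be the set of nodes of a given population with label $a$ and color $h$. Its relative size tends to $\pi(a)/J$ in probability. Along a further subsequence this holds almost surely, and we condition on the colors. The folds are then deterministic and carry independent data.

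\paragraph{Weights.}
Say that a random vector $\omega\in\R^n$ \emph{realizes} a filter with profile $f$ and yield $q$ if, for all $a$ and $h$,
\begin{equation}\label{eq:realize}
 \frac1n\sum_{i\in V_{a,h}}\omega(i)=\frac{\pi(a)f(a)}J+o_P(1),\qquad\frac{\|\omega\|^2}n=O_P(1/q).
\end{equation}
Assume that at the start of a round the estimated classes are weakly consistent for a state $P$, and that their number is correct with probability tending to one. This holds in the first round. The best matching of estimated classes with classes depends only on the labels and on folds already used. Under this matching, the vectors from (F1) realize their filters.

We need an elementary fact about repeated indices. Let $v_1,\dots,v_l\in\R^n$, $l\le d$, satisfy $\|v_j\|=o(1)$ and $\sum_iv_j(i)=O(1)$. Then, uniformly over sets $Q$ of at most $d$ indices,
\begin{equation}\label{eq:distinct}
 \sum_{\text{distinct }i_1,\dots,i_l\notin Q}\ \prod_jv_j(i_j)=\prod_j\sum_iv_j(i)+o(1).
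\end{equation}
Indeed, deleting $Q$ changes each sum by $o(1)$. Inclusion--exclusion then writes the error as a bounded combination of products over partitions of $[l]$. All factors are bounded, and each product contains a factor $\sum_{i\notin Q}\prod_{j\in A}v_j(i)$ with $|A|\ge2$. The absolute value of this factor is at most $\prod_{j\in A}\|v_j\|=o(1)$.

Let $B\ne[d]$, and let $\omega_j$ realize a filter with profile $f_j$ and yield $q_j$ for each $j\notin B$. Write $\E'$ for expectation given the folds already used. The entries of $\cZ_B[\omega]$ are conditionally independent, with variances at most
\begin{equation}\label{eq:sigma}
 \sigma^2=\frac{\kappa J^2}\rho\prod_{j\notin B}\frac{\|\omega_j\|^2}{n_j^2}=O_P\bigg(\frac{n_B}{M\prod_{j\notin B}q_j}\bigg).
\end{equation}
The vectors $\omega_j\I_{V_{a,h}}/n_j$ have squared norm $O_P(1/(n_jq_j))=o_P(1)$, because $q_j\ge n_j^{-1/2}$. So \eqref{eq:distinct} applies to them within each population. Exactly a fraction $1/J$ of the color choices outside $B$ puts a position in the current fold. It follows that
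\begin{equation}\label{eq:mean}
 \E'\cZ_B[\omega](i_B)=\cS_B[f]\big(z(i_B)\big)+o_P(1),
\end{equation}
uniformly over tuples $i_B$ of distinct nodes. The remaining entries are zero and form a vanishing fraction.

We now check that (F2) preserves \eqref{eq:realize}. Take $B=\{k\}$, let $\omega_k$ realize a filter with profile $f_k$ and yield $q_k$, and let $q$ be the new yield. Since $\mu\le M$ eventually, \eqref{eq:sigma} gives $(1+\sigma^2)/q_k=O_P(1/q)$. For $\omega'=\omega_k\odot\cZ_{\{k\}}[\omega]$, we thus have $\E'\|\omega'\|^2/n_k=O_P(1/q)$. Applying \eqref{eq:distinct} to all $d$ weight vectors shows that $n_k^{-1}\sum_{V_{a,h}}\omega'(i)$ has conditional mean
\[
 \pi_k(a)f_k(a)\,\cS_{\{k\}}[f](a)/J+o_P(1).
\]
Its conditional variance is at most $\sigma^2\|\omega_k\|^2/n_k^2=O_P(1/(n_kq))=o_P(1)$. The inequalities of Markov and Chebyshev give \eqref{eq:realize}. By induction, all weight vectors of the round realize their filters.

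\paragraph{Gram matrices.}
Fix an affordable probe with target $k$, and put $n=n_k$ and $m=n_B/n_k$. By \eqref{eq:afford}, \eqref{eq:sigma} and $\mu\ll M$,
\[
 \sigma^2=o_P\big(m\wedge\sqrt{nm}\big).
\]
This and \eqref{eq:mean} also hold for $B=[d]$, with $\sigma^2=\kappa/\rho$.

Let $K(a,a')$ be the inner product of the slices $a$ and $a'$ of $\cS_B[f]$ under the product of the laws $\pi_j$, $j\in B\setminus\{k\}$. Put $G_{ii'}=K(z_k(i),z_k(i'))$. Profiles take values in $[-1,1]$, so $G\in\cK$. For $X=\E'Z$, equation \eqref{eq:mean} shows that the absolute values of the entries of $XX^\top/m-G$ sum to $o_P(n^2)$. Applying Lemma~\ref{lem:gram} conditionally, we find that $A=\hol(ZZ^\top)/m$ satisfies $\cut{A-G}=o_P(n^2)$.

Grothendieck's inequality \cite{GV} gives $|\langle A',G'\rangle|\le2\cut{A'}$ for every matrix $A'$ and every $G'\in\cK$. Since $\hat G$ is the projection of $A$ onto the convex set $\cK$,
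\[
 \fro{\hat G-G}^2\le\langle A-G,\hat G-G\rangle\le4\cut{A-G}=o_P(n^2).
\]

\paragraph{Clustering.}
The sum formed in step 3 is therefore within Frobenius distance $o_P(n)$ of the matrix $\bar K(z(i),z(i'))$. Here $\bar K$ is the sum of the kernels $K$ and the indicator that two labels share a class. All summands are positive semidefinite. Hence two rows of $\bar K$ agree exactly when they agree in every summand, that is, when the two labels share a class of the next state.

Call the rows of $\bar K(z(i),z(i'))$ ideal. Only finitely many kernels $\bar K$ can occur. So we can choose $\eta_0$ smaller than every $\pi_j(a)$, and so small that different ideal rows are eventually more than $7\eta_0$ apart.

Call a row good if it is within $\eta/2$ of its ideal row. All but $o_P(n)$ rows are good. With probability tending to one, every good row is then heavy, and every heavy row is within $\eta$ of a good row, hence within $3\eta/2$ of an ideal row. Heavy rows near the same ideal row are at most $3\eta$ apart, and those near different ideal rows are more than $4\eta$ apart. Thus exactly one row is chosen for each new class, and every good row is assigned correctly.

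Induction over the $R$ rounds proves the theorem when $\mu<\sqrt N$, since no probe with $B=[d]$ is then affordable. Suppose that $\mu\ge\sqrt N$. If some probe with target $k$ is affordable, then $\mu\ge n_k$, so the probe with target $k$ and $B=[d]$ is affordable too. It distinguishes every pair that the first probe does. The single round therefore produces $P^\mu$. The last assertion of the theorem follows from \eqref{eq:stuck}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $\mu<M(P)$, and take the bases of Lemma~\ref{lem:basis}. Throughout the proof we condition on the classes of all nodes. The labels remain independent, and known functions become constants. Write $\E_v$ for the average over the label $z_v$ of a node $v$, and $n_v$ for the size of its population. Put $g=\chi-\E\chi$. We will bound the correlation of $g$ with any polynomial of width at most $w$.

\paragraph{An expansion of the target.}
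Introduce a formal variable $\tau_e$ for each proper position. A \emph{decorated position} consists of a proper position $e=(i_1,\dots,i_d)$ and basis functions $\phi_1,\dots,\phi_d$ with $\hat\cS(\phi)\ne0$. Put
\[
 y_{e,\phi}=\tau_e\,\hat\cS(\phi)\prod_j\phi_j(z_j(i_j)),\qquad H=\sum_{e,\phi}y_{e,\phi}=\sum_e\tau_e\cX_e/\rho.
\]
For formal power series in $\tau$ whose coefficients are functions of the labels, write $F\equiv F'$ if $\E[Fe^H]=\E[F'e^H]$.

Let $H_v$ be the sum of those $y_{e,\phi}$ that have a hidden function at $v$. Then $H-H_v$ does not depend on $z_v$, and therefore
\begin{equation}\label{eq:step}
 F\ \equiv\ \E_v[Fe^{H_v}]\,e^{-H_v}=\sum_{\gamma,\delta}\frac{\E_v[Fy^\gamma]}{\gamma!}\,\frac{(-y)^\delta}{\delta!}.
\end{equation}
Here $\gamma$ and $\delta$ run over multisets of decorated positions that have a hidden function at $v$. We call a use of \eqref{eq:step} \emph{processing} $v$. For each position added in this way, its incidence with $v$ is its \emph{head}, and its other $d-1$ incidences are \emph{tails}.

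Let $o$ and $o'$ be the roots, and write $g=(g-\E_og)+\E_og$. Process $o$ in the first summand and $o'$ in the second. In both cases, the terms with $\gamma=0$ vanish. We expand the two summands separately, as follows.

Each term has a \emph{history}, which records the choices of $\gamma$ and $\delta$ made so far. Call a non-root node \emph{open} if it has exactly one incidence in the history, counted with multiplicity, and the function $\phi$ at that incidence is hidden. If a term has an open node, process the first one, $v$, in a fixed order. The term depends on $z_v$ only through the factor $\phi(z_v)$. By Lemma~\ref{lem:basis}(ii), each nonzero new term has $\gamma\ne0$ and satisfies
\begin{equation}\label{eq:paid}
 \prod_{\text{heads at }v}\lambda\ \le\ \lambda(\phi),
\end{equation}
where each head contributes the level of its function. The heads from $\delta$ can only decrease this product. We discard zero terms, and call a history \emph{complete} if it has no open node.

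Every step raises the degree in $\tau$, so the procedure terminates in each degree. Collecting the complete histories gives
\begin{equation}\label{eq:expansion}
 g\ \equiv\ \sum_{\alpha\ne0}u_\alpha\frac{\tau^\alpha}{\alpha!},
\end{equation}
where each $u_\alpha$ is a function of the labels.

\paragraph{Size of the coefficients.}
No node is processed twice. A history is therefore determined by the multiset $\beta$ of its positions, each marked with its decoration, its head, and whether it came from $\gamma$ or $\delta$. A position has at most $L=2dr_1\cdots r_d$ possible marks.

Let $\pi_{\min}$ be the least label probability. Basis functions are bounded by $\pi_{\min}^{-1/2}$. The numbers $\hat\cS(\phi)$ and the two summands of $g$ are bounded by one. Hence the coefficient of $\tau^\alpha$ contributed by a history is at most $\pi_{\min}^{-d|\alpha|/2}/\beta!$ in absolute value. By the multinomial theorem, the numbers $\alpha!/\beta!$ sum to at most $L^{|\alpha|}$ over all markings $\beta$ of $\alpha$. Thus
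\begin{equation}\label{eq:size}
 |u_\alpha|\le C_1^{|\alpha|},\qquad C_1=2L\pi_{\min}^{-d/2}.
\end{equation}

\paragraph{Support of the coefficients.}
Let $V(\alpha)$ be the set of non-root nodes of $\alpha$. We claim that
\begin{equation}\label{eq:support}
 u_\alpha\not\equiv0\quad\Longrightarrow\quad\Big(\frac\mu N\Big)^{|\alpha|}\prod_{v\in V(\alpha)}n_v\le1,
\end{equation}
where the hypothesis means that $u_\alpha$ is not the zero function. Take a complete history with a nonzero term. Apply Lemma~\ref{lem:basis}(i) at the head of each of its positions, and group the factors by node. The product in \eqref{eq:support} is then at most
\[
 \prod_v\bigg[n_v^{\I\{v\in V(\alpha)\}}\prod_{\text{heads at }v}\lambda\prod_{\text{tails at }v}\frac1{n_v\lambda}\bigg].
\]
A head contributes at most $1$, and a tail at most $n_v^{-1/2}$. So the bracket is at most one at a root, and at any node with two or more tails.

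Every non-root node enters the history as a tail. It remains to consider such a node with exactly one tail, carrying a function $\phi$. Its bracket equals $\lambda(\phi)^{-1}\prod_{\text{heads}}\lambda$. If $\phi$ is known, then $\lambda(\phi)=1$. If $\phi$ is hidden, then the node has been processed, because the history is complete, and \eqref{eq:paid} applies. In both cases the bracket is at most one. This proves \eqref{eq:support}.

\paragraph{The correlation bound.}
Let $p$ have width at most $w$. Let $\Psi(x)$ be the mean of $p(\cY)$ when the entries have means $x_e$, with the variance kept at $\rho$ in the Gaussian case. Then $\Psi$ is a polynomial, and each of its monomials divides a monomial of $p$. Hence $\partial^\alpha\Psi=0$ unless $\alpha$ has width at most $w$.

Parseval's identity for the Charlier, biased Walsh or Hermite polynomials gives
\begin{equation}\label{eq:parseval}
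 \E[p(\cY)^2\mid z]=\sum_\alpha\frac{(\partial^\alpha\Psi(\cX))^2}{\alpha!}\prod_e\Var(\cY_e\mid z)^{\alpha_e}
 \ \ge\ \sum_\alpha\frac{(c\rho)^{|\alpha|}}{\alpha!}(\partial^\alpha\Psi(\cX))^2.
\end{equation}
Here $c=\frac12\min\cS$ in cases (a) and (b), and $c=1$ in case (c).

Comparing the coefficients of $\tau^\gamma$ in the identity expressed by \eqref{eq:expansion} shows that
\[
 \E[g\Psi(\cX)]=\sum_{\alpha\ne0}\frac{\rho^{|\alpha|}}{\alpha!}\,\E[u_\alpha\,\partial^\alpha\Psi(\cX)]
\]
for $\Psi(x)=x^\gamma$. By linearity this holds for every polynomial $\Psi$. For our $\Psi$, the left side equals $\E[gp(\cY)]$. The Cauchy--Schwarz inequality, \eqref{eq:size} and \eqref{eq:parseval} now give
\[
 \big(\E[gp(\cY)]\big)^2\le\Gamma\,\E p(\cY)^2,\qquad\Gamma=\sum_\alpha\big(C_1^2\rho/c\big)^{|\alpha|}.
\]
The sum runs over nonzero $\alpha$ of width at most $w$ that satisfy the inequality in \eqref{eq:support}. The pattern of such an $\alpha$ has at most $\prod_{v\in V(\alpha)}n_v\le(N/\mu)^{|\alpha|}$ members. By Lemma~\ref{lem:count},
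\[
 \Gamma\le\sum_{l\ge1}\varepsilon^l,\qquad\varepsilon=\frac{2^{5d+1}C_1^2}c\,w^{2d}\,\frac M\mu.
\]
If $\varepsilon\le1/2$, then $\Gamma\le2\varepsilon$. Applying the correlation bound to $p'=p-\E\chi$, we obtain
\[
 \E(p-\chi)^2=\E p'^2-2\,\E[gp']+\E g^2\ \ge\ \E g^2-2\varepsilon.
\]
If $\varepsilon>1/2$, the same bound is trivial, since $\E g^2\le1$. Average over the classes and let $\mu\uparrow M(P)$. \qed

\begin{thebibliography}{99}
\small
\bibitem{ABM} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{COLT}, 2023.
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. \emph{NeurIPS}, 2015.
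\bibitem{FP} L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. \emph{COLT}, 2016.
\bibitem{FJSW} D. Fu, C. Jones, Y. Sohn and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
\bibitem{FS} D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016.
\bibitem{HLWZ} R. Han, Y. Luo, M. Wang and A. R. Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{HS} S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem{KSX} Z. T. Ke, F. Shi and D. Xia. Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.
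\bibitem{Kun} D. Kunisky. Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155.
\bibitem{KM} D. Kunisky and S. Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780.
\bibitem{LL} J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. arXiv:2003.08222.
\bibitem{LZZ} J. Lei, A. R. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.
\bibitem{SH} A. Schmidhuber and M. B. Hastings. The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.
\bibitem{SchW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
\bibitem{SoW} Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
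\bibitem{TMZK} H. Tabanelli, P. Mergny, L. Zdeborov\'a and F. Krzakala. Computational thresholds in multi-modal learning via the spiked matrix-tensor model. arXiv:2506.02664.
\bibitem{VL} I. V\"alimaa and L. Leskel\"a. Consistent spectral clustering in sparse tensor block models. arXiv:2501.13820.
\bibitem{WEM} A. S. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. \emph{FOCS}, 2019.
\bibitem{ZZ} Z. Zhou and Y. Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:basis}}\label{app:basis}

\paragraph{A greedy construction.}
We build a list of filters for each population, in the manner of Dijkstra's algorithm. Initially, the list consists of the indicators of the classes. A \emph{candidate} is one of the following:
\begin{itemize}
\item the product of two members of one list, with the product of their yields;
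\item an aggregate $\cS_{\{k\}}[f]$ of members $f_j$, $j\ne k$, with yield $1\wedge(\mu/n_k)\prod_{j\ne k}q_j$.
\end{itemize}
A candidate of yield $q$ in a population of size $n$ has \emph{score} $q\sqrt n$. Among the candidates of score at least one that lie outside the span of their list, append one of maximal score. Repeat until there is none. This takes at most $R$ steps.

Every member is a filter. For an aggregate, use (F2) with $f_k=1$. For a product, note that every profile is an indicator times a sequence of aggregates. Intersect the two indicators and concatenate the two sequences. The sizes add, and the intermediate yields are at least the final one. By induction, the sizes after $l$ steps are at most $d^l-1$.

\paragraph{Closure.}
Call a candidate \emph{resolved} if it is a linear combination of members whose yields are at least its own. Let $s_l$ be the score appended in step $l$, and put $s_0=\infty$. We prove by induction that
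\begin{equation}\label{eq:invariant}
 s_0\ge\dots\ge s_l,\quad\text{and after step $l$ every candidate of score above $s_l$ is resolved.}
\end{equation}
This is trivial for $l=0$. Assume it for $l$, and let $f^*$ be the next member appended. It was not resolved, so $s_{l+1}\le s_l$.

Consider first a candidate that does not use $f^*$ and has score in $(s_{l+1},s_l]$. By maximality, it lies in the span of the old members. Each of these has yield one or score at least $s_l$, so the candidate is resolved.

Next consider a candidate of score above $s_{l+1}$ that uses $f^*$. We argue by induction on the number of its uses of $f^*$. It is not a product, because a product with $f^*$ has score at most $s_{l+1}$. So it is an aggregate $\cS_{\{k\}}[f]$ with $f_j=f^*$ for some $j\ne k$. Its score exceeds $q_j\sqrt{n_j}$, which implies
\[
 \mu\prod_{i\ne j,k}q_i>\sqrt{n_jn_k}.
\]
Thus the probe with $B=\{j,k\}$, targeted at the smaller of these two modes, is affordable. Since $\mu<M(P)$, the matrix $\cS_B[f]$ is constant on classes in its target mode.

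If the target is $k$, then the candidate is a known function, and the class indicators resolve it. If the target is $j$, then replacing $f_j$ by its class averages does not change the candidate. It is therefore a linear combination of candidates with a class indicator in mode $j$. These have yields at least as large and fewer uses of $f^*$, so they are resolved. This proves \eqref{eq:invariant}.

At termination, every candidate of score at least one lies in the span of its list. If its score exceeds the last appended score, it is resolved by \eqref{eq:invariant}. Otherwise its yield is at most that of every member of its list. We conclude that
\begin{equation}\label{eq:closure}
 \text{every candidate of score at least one is resolved.}
\end{equation}

\paragraph{The bases.}
Yields do not increase along a list. Apply the Gram--Schmidt procedure to each list, and give each resulting function the yield of the corresponding member as its level. Complete the result to an orthonormal basis with \emph{extra} functions of level $n_k^{-1/2}$. The normalized class indicators are known and have level one. All other basis functions are hidden.

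Every basis function $\phi$ is orthogonal to all members of yield greater than $\lambda(\phi)$. If $\phi$ is not extra, it is a linear combination of members of yield at least $\lambda(\phi)$.

\paragraph{Proof of (i).}
The claim is equivalent to
\begin{equation}\label{eq:edge}
 \mu\prod_{j\ne k}\lambda(\phi_j)\le n_k\lambda(\phi_k).
\end{equation}
Let $B$ consist of $k$ and the modes $j$ for which $\phi_j$ is extra. By multilinearity, there are members $f_j$, $j\notin B$, with $q_j\ge\lambda(\phi_j)$, such that $\cS_B[f]$ is not orthogonal to $\bigotimes_{j\in B}\phi_j$. All functions $\phi_j$ with $j\in B$ are hidden. Hence the corresponding probe splits $P$ for every choice of target in $B$, and it is never affordable.

Suppose that $|B|\ge2$. The smallest mode of $B$ has size at most $\sqrt{n_B}$, so $\mu\prod_{j\notin B}q_j<\sqrt{n_B}$. The left side of \eqref{eq:edge} is then less than $\sqrt{n_k}\le n_k\lambda(\phi_k)$.

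Suppose that $B=\{k\}$. Then $q=(\mu/n_k)\prod_{j\ne k}q_j$ is less than one, and it is the yield of the candidate $\cS_{\{k\}}[f]$. If $q>\lambda(\phi_k)$, this candidate would be orthogonal to $\phi_k$ by \eqref{eq:closure}, a contradiction. So $q\le\lambda(\phi_k)$, which gives \eqref{eq:edge}.

\paragraph{Proof of (ii).}
A hidden function has mean zero on every class, so $l\ge1$. Suppose that $\prod_i\lambda(\psi_i)>\lambda(\phi)$. Then every subproduct of these levels exceeds $n_k^{-1/2}$, and no $\psi_i$ is extra. For any class $U$, repeated use of \eqref{eq:closure} for products shows that $\I_U\psi_1\cdots\psi_l$ is a linear combination of members of yield at least $\prod_i\lambda(\psi_i)$. It is therefore orthogonal to $\phi$, contrary to the assumption. \qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

A multiset of $l$ positions involves at most $dl$ nodes. Take a rooted tree decomposition of its graph with bags of size at most $w$. Contract every bag that is contained in its parent. Then insert intermediate bags so that the top bag is a single node, and every other bag has exactly one node that is not in its parent. Each node is new in exactly one bag, so the bags are indexed by the nodes.

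Going down the tree, tag each node with a number in $[w]$ that differs from the tags of the other nodes in its bag. The node with a given tag in the bag of $v$ is then the nearest ancestor of $v$ with that tag, where $v$ counts as its own ancestor. Indeed, this node lies in all bags between its own and that of $v$, so no node in between has the same tag.

The nodes of a position form a clique, so they lie in a common bag. Assign the position to one such bag. The pattern is now determined by the following data:
\begin{itemize}
\item a plane rooted tree on at most $dl$ vertices, with at most $4^{dl}$ choices;
\item the tags of its vertices, with at most $w^{dl}$ choices;
\item the number of positions assigned to each bag, with at most $2^{(d+1)l}$ choices;
\item the ordered $d$ tags of each position, with at most $w^{dl}$ choices;
\item the vertices, if any, that represent the two roots, with at most $(dl+1)^2\le4^{dl}$ choices.
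\end{itemize}
The population of a node is determined by the modes in which it occurs. Multiplying the five bounds gives $(2^{5d+1}w^{2d})^l$. \qed

\end{document}
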